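# THE CONTEXT AS COMMON RANDOMNESS: HOW MANY FEATURES POSITIVE LINEAR ATTENTION NEEDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Positive random features (PRF) are usually tuned to estimate each entry of the softmax kernel. GMProp tunes them with a learned proposal and a linear gauge. An attention head, however, returns an average over its context, whose length plays no part in an entrywise objective. We ask how many features the output needs from a given context length onward, and whether any nonnegative feature map improves on a gauge and a proposal. We answer both questions for independent tokens, diffuse attention and inverse-polynomial error. For all query and key distributions, the feature count is equivalent to a cost of simulating the channel from a query to the key it attends to. The entropy of the attention row acts as common randomness. The lower bound applies to the normalized output of every nonnegative feature map, including biased and learned ones. For i.i.d. finitely valued coordinates, the exponent is exactly Cuff's channel synthesis rate. For anisotropic Gaussian tokens we compute it with a non-asymptotic remainder, and show that GMProp attains it with one mixture component and a gauge set by the context length. On long contexts, the gauge that balances queries against keys misses it for every proposal.

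## 1 INTRODUCTION

Linear attention replaces the kernel $\kappa(q,k)=e^{q^\top k}$ by a sum of $m$ products, so the cost of a token is proportional to $m$ instead of the context length $L$. PRF attention draws these products at random (Choromanski et al., 2021). GMProp (Anonymous, 2026) learns their sampling law together with an *input gauge* $q\mapsto Aq$, $k\mapsto A^{-\top}k$, which preserves the kernel and moves the pair sums $q+k$ that the draws must cover.

**Fitting the entries.** The known optimal proposals minimize an average error over query–key pairs (Sernau et al., 2024; Anonymous, 2026). Otsuka et al. (2026) prove exponential lower bounds for the entries of unbiased estimators and leave the normalized output open. Entrywise objectives do not distinguish errors shared by all keys from errors that cancel along a row.

**Fitting the output.** The gauge controls this distinction. Stretching the keys makes their errors less correlated, which helps only if the row has enough keys to average over. This raises two questions. How does the best feature count depend on $L$? Is a linear gauge enough to reach it?

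**The attention law and channel synthesis.** Draw a key with probability equal to its attention weight. A nonnegative feature map makes this draw in two stages: the query selects one of $m$ features, and the feature selects a key. The feature index is thus a message of $\log m$ nats, and the context supplies further randomness. Theorem 1 makes this a two-sided statement for arbitrary token distributions. Theorem 2 evaluates it as

$$\log m\;\approx\;\inf_{U}\ \max\big\{I(q;U),\ I(q,k;U)-H\big\},$$

where $U$ makes the query and its attended key conditionally independent, and $H$ is the attention entropy.

**The gauge traces the optimal curve.** For Gaussian tokens, the optimal $U$ is a gauged pair sum plus unit noise (Theorem 3). Each context length has its own gauge, and changing the proposal cannot replace it (Theorem 4).

## 2 PRELIMINARIES

**Softmax attention.** Let $q\sim\mu$ and $k_1,k_2,\ldots\sim\nu$ be independent vectors in $\mathbb R^d$. For weights $a_j\ge0$ and values $v_j\in[-1,1]$, $j\le n$, write $\operatorname{avg}(a,v)=\sum_j a_jv_j/\sum_j a_j$. If all weights vanish, take the plain mean. The exact output $y$ at length $n$ uses $a_j=\kappa(q,k_j)$.

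**Positive linear attention.** A *map with $m$ features* consists of a seed $\xi$, independent of the tokens, and measurable functions $f_s,g_s$ with values in $[0,\infty)$. Its output $\hat y$ uses the weights

$$\hat\kappa(q,k_j)=\sum_{s=1}^m f_s(\xi,q)\,g_s(\xi,k_j).\tag{1}$$

The map may depend on $\mu$, $\nu$ and $L$, and need not be unbiased. With $\phi^+_\omega(x)=e^{\omega^\top x-\|x\|^2/2}$ and $p_I$ the standard Gaussian density, GMProp with proposal $\psi$ and gauge $A$ is the case

$$\hat\kappa(q,k)=\frac1m\sum_{s=1}^m\frac{p_I(\omega_s)}{\psi(\omega_s)}\,\phi^+_{\omega_s}(Aq)\,\phi^+_{\omega_s}(A^{-\top}k),\qquad \omega_s\sim\psi.\tag{2}$$

**The error.** The values are arbitrary, but are fixed before the seed is drawn:

$$\operatorname{err}(n)=\mathbb E_{q,k_{1:n}}\ \sup_{v\in[-1,1]^n}\ \mathbb E_\xi\,|\hat y-y|.$$

A recurrent head keeps its features as the context grows. We therefore let $m^*(L,\varepsilon)$ be the least $m$ for which one map has $\operatorname{err}(n)\le\varepsilon$ for all $n\ge L$.

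**The attention law.** Assume $Z(q)=\int\kappa(q,k)\,d\nu(k)<\infty$ and put $\rho=\kappa/Z$. The *attention law* $P$ has density $\rho$ with respect to $\mu\otimes\nu$. Define

$$D=\mathbb E_P\log\rho,\qquad H=\log L-D,\qquad \bar\rho_n=\frac1n\sum_{j\le n}\rho(q,k_j),\qquad \eta_n=\mathbb E|1-\bar\rho_n|.$$

Rows of length $L$ are *diffuse* when $\eta_L$ is small. Their weights are then close to $\rho(q,k_j)/L$, which is why we call $H$ the *attention entropy*.

## 3 THE FEATURE COUNT

### 3.1 THE DECOMPOSITION

A *decomposition* is a law $\pi$ for a variable $\omega$, together with probability densities $F_\omega$ relative to $\mu$ and $G_\omega$ relative to $\nu$. It defines

$$\tilde P(d\omega,dq,dk)=\pi(d\omega)\,F_\omega(q)\mu(dq)\,G_\omega(k)\nu(dk),\qquad \tilde\rho=\int F_\omega G_\omega\,d\pi .$$

Under $\tilde P$, the query and key are independent given $\omega$. We call it an *$(M,L,\delta)$-decomposition* if

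$$\|\tilde\rho-\rho\|_{L^1(\mu\otimes\nu)}\le\delta,\qquad \tilde P\big(F_\omega(q)>M\ \text{ or }\ F_\omega(q)G_\omega(k)>ML\big)\le\delta.\tag{3}$$

If $\tilde\rho=\rho$, then

$$\mathbb E_{\tilde P}\log F=I(q;\omega),\qquad \mathbb E_{\tilde P}\log FG=I(q,k;\omega)+D.\tag{4}$$

So equation 3 is the high-probability form of the two constraints $\log M\ge I(q;\omega)$ and $\log M+H\ge I(q,k;\omega)$.

### 3.2 THE EQUIVALENCE

**Theorem 1** (Feature maps and decompositions, proved in Appendices A.2 and A.3). *Let $\mu,\nu$ be arbitrary and $\eta_L\le\varepsilon\le\frac12$.*

*(a) Given an $(M,L,\varepsilon)$-decomposition, draw $m\ge M/\varepsilon^2$ independent $\omega_s\sim\pi$. Then $\hat\kappa=\frac1m\sum_sF_{\omega_s}G_{\omega_s}$ has $\operatorname{err}(n)\le11\varepsilon$ for all $n\ge L$.*

*(b) Suppose a map with $m$ features has $\operatorname{err}(n)\le\varepsilon$ for $n=L,2L,\ldots,2^rL$, where $r=\lceil\log_2(m/\varepsilon^3)\rceil$. Then a $(4m/\varepsilon,\,L,\,13r\varepsilon)$-decomposition exists.*

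**Why it works.** Part (a) uses the truncation argument of soft covering and importance sampling (Cuff, 2013; Chatterjee & Diaconis, 2018), applied to all $mL$ feature–key products.

Part (b) is the main step. A biased map can give enormous weight to keys too rare to appear in the context, so its population law need not describe its output. Clipping $\hat\kappa$ would remove these keys but destroy the factorization. We clip each key feature instead, at a level typically reached only in contexts about $m/\varepsilon$ times longer. To connect the two lengths, we test the map on values that mark the first half of a context. Accuracy forces the normalizer to double when the context doubles, which leaves little mass between the two scales.

### 3.3 THE RATE FOR INDEPENDENT COORDINATES

Let $\mu=\mu_1^{\otimes d}$ and $\nu=\nu_1^{\otimes d}$ for fixed, finitely supported laws on $\mathbb R$. Then $P=P_1^{\otimes d}$ and $D=dD_1$. For $(X,Y)\sim P_1$, define

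$$R_1(h)=\inf_U\ \max\big\{I(X;U),\ I(X,Y;U)-h\big\},$$

where $X$ and $Y$ must be independent given $U$. This is the least communication rate that simulates the channel from $X$ to $Y$ in total variation with common randomness of rate $h$ (Cuff, 2013; Bennett et al., 2014).

**Theorem 2** (The synthesis rate, proved in Appendix A.4). *Fix $c>1$ and let $H/d\to h\in(0,\infty)$ as $d\to\infty$. Then*

$$\frac1d\log m^*(L,d^{-c})\longrightarrow R_1(h).$$

*Deterministic maps with the same accuracy need $\liminf\frac1d\log m\ge R_1(0)$, whatever the value of $h$.*

The rate starts at Wyner's common information $R_1(0)$ (Wyner, 1975) and falls to the mutual information $I(X;Y)$ as the context grows. When all values must be served, only random feature maps obtain this reduction.

## 4 THE GAUGE

### 4.1 THE OPTIMAL GAUGE

Let $\mu=\mathcal N(0,\Sigma_q)$ and $\nu=\mathcal N(0,\Sigma_k)$ be nondegenerate. Take a singular value decomposition $\Sigma_q^{1/2}\Sigma_k^{1/2}=O_q\operatorname{diag}(\sigma)O_k^\top$. Then $D=\frac12\sum_i\sigma_i^2$. For $h\in(0,\infty)^d$, put

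$$\beta_i=e^{2h_i},\qquad \alpha_i=1+\frac{\sigma_i^2}{1-e^{-2h_i}},\qquad I(h)=\frac12\sum_i\log\alpha_i,\qquad J(h)=\sum_ih_i,$$

$$R(H)=\min_h\ \big\{I(h)+(J(h)-H)_+\big\}.\tag{5}$$

Each $h$ specifies a gauge and a one-component proposal:

$$A_h=\operatorname{diag}\Big(\frac{\sigma_i}{\sqrt{\beta_i-1}}\Big)O_q^\top\Sigma_q^{-1/2},\qquad \psi_h=\mathcal N\big(0,\operatorname{diag}(\alpha_i\beta_i)\big).\tag{6}$$

The component is spherical when the $\sigma_i$ and the $h_i$ are constant in $i$. Otherwise we allow it one width per coordinate.

**Theorem 3** (Gaussian tokens, proved in Appendix A.5). *For $B\ge1$ and $c\ge3$ there is a constant $C$ with the following property. If $d\ge2$, $\max_i\sigma_i\le B$ and*

$$C\big(\sqrt{D\log d}+\log d\big)\le H\le Bd,$$

*then*

$$R(H)-C\ \le\ \log m^*(L,d^{-c})\ \le\ R(H)+C\big(\sqrt{R(H)\log d}+\log d\big).$$

*The upper bound is attained by equation 2 with a gauge and a proposal of the form of equation 6.*

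Thus, once $R(H)\gg\log d$, neither bias, nor coupled draws, nor any other shape of nonnegative feature improves the leading term.

The minimizer in equation 5 changes form at

$$H_0=\frac12\sum_i\log\Big(1+\frac{\sigma_i}{\sqrt{1+\sigma_i^2}}\Big).$$

For $H\le H_0$ it does not depend on $H$, and $R(H)=\sum_i\operatorname{arsinh}\sigma_i-H$. For $H\ge H_0$ it satisfies $J(h)=H$, that is,

$$\tfrac12\log\det\big(I_d+\operatorname{Cov}(A_h^{-\top}k)\big)=H.\tag{7}$$

The gauge stretches the keys until this log-determinant uses up the attention entropy. If all $\sigma_i$ equal $\sigma$ and $H\ge H_0$, then

$$R(H)=\frac d2\log\Big(1+\frac{\sigma^2}{1-e^{-2H/d}}\Big).\tag{8}$$

### 4.2 WHY A PROPOSAL CANNOT REPLACE THE GAUGE

Call $A$ *balanced* if $A\Sigma_qA^\top=A^{-\top}\Sigma_kA^{-1}$. Up to a small ridge, GMProp initializes its gauge this way.

**Theorem 4** (The balanced gauge, proved in Appendix A.6). *Let $d\ge2$, $\max_i\sigma_i\le B$, and let $A$ be balanced. Suppose $g_s(\xi,k)=\phi^+_{\omega_s}(A^{-\top}k)$, with any joint law for $\omega_1,\ldots,\omega_m$ and any query features $f_s>0$. If $\liminf_n\operatorname{err}(n)\le d^{-2}$, then*

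$$\log m\ \ge\ \frac12\sum_i\log(1+\sigma_i+\sigma_i^2)-C(B).$$

The sum is $I(h)$ at $\beta_i=1+\sigma_i$. It exceeds $R(H)$ as soon as $H>\frac12\sum_i\log(1+\sigma_i)$.

### 4.3 THE USUAL SCALING

Take $\sigma_i=b/\sqrt d$, so that the logits have a fixed variance $b^2$. Expanding the formulas above gives Table 1.

Table 1: Leading order of $\log m$ at error $d^{-3}$.

| Maps | Context length | $\log m$ |
|---|---|---|
| Best nonnegative map | $\log d\ll\log L\le b\sqrt d/2$ | $b\sqrt d-\log L$ |
| Best nonnegative map | $b\sqrt d/2\le\log L\ll d/\log d$ | $b^2d/(4\log L)$ |
| Balanced gauge, any proposal | any | at least $b\sqrt d/2$ |

To leading order, the optimum drops below the floor of the balanced gauge at the length where $m$ drops below $L$. Theorem 3 also shows that no nonnegative map with $\operatorname{poly}(d)$ features reaches this accuracy unless $\log L=\Omega(d/\log d)$.

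## 5 RELATED WORK

**Random-feature attention.** Asymmetric linear maps of queries and keys appear in Likhosherstov et al. (2023), where they optimize an entrywise objective. Zheng et al. (2022) write the output as an expectation under a per-query mixture at the pair sums. The proposal $\psi_h$ is the population version of that mixture, averaged over queries. Joshi et al. (2026) bound the output error of FAVOR+ on diffuse rows. Schröder & Mackey (2026) tune a scalar query–key rescaling inside a context-dependent Nyström method. Theorem 3 supplies matching bounds over all maps of the form of equation 1.

**Lower bounds.** The bounds of Otsuka et al. (2026) allow signed features, but require unbiasedness and concern kernel entries. Opazo (2026) proves exponential rank bounds for normalized nonnegative kernel attention on a worst-case Boolean task, where longer contexts strengthen the bound. Here the tokens are random, the exponent is exact, and it decreases with the length.

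**Common information.** Braun et al. (2017) identify Wyner's common information with an amortized approximate nonnegative rank. This corresponds to the endpoint $R_1(0)$. The synthesis region is due to Cuff (2013) and Bennett et al. (2014), and Appendix A.4 follows the usual single-letter argument. Gaussian synthesis regions are studied by Yu & Tan (2020) and Yu (2026), and equation 8 is the total-variation curve in our parameters. Our contribution is the reduction from normalized attention to this problem, and its solution by the gauge. The doubling step resembles the classical link between relative stability of sums and slow variation of truncated means (Feller, 1971).

## 6 CONCLUSION

For independent tokens and diffuse rows, the feature count of positive linear attention is a channel synthesis cost. On Gaussian tokens a linear gauge and one Gaussian proposal attain its leading term, provided the gauge depends on the context length.

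The results do not cover dependent tokens, rows dominated by a few keys, signed features, or features that depend on the position or the context. The lower bound uses accuracy at a sequence of doubled lengths and needs $\varepsilon\log m$ to be small. We do not know whether it holds at one length with constant error. One of its test values depends on the query, so a map fitted to a single value projection may need fewer features. We ran no experiments, and equation 7 remains to be tested on pretrained models.

## A PROOFS

### A.1 NORMALIZATION

**Lemma 1.** *(i) If the weights $a_j\ge0$ have mean $\bar a$, then $|\operatorname{avg}(a,v)-\frac1n\sum_ja_jv_j|\le|1-\bar a|$.*

*(ii) For $n\ge L$ and $t>0$, $\ \eta_n\le\eta_L\le t+2P(\rho>t^2L)$.*

*Proof.* For (i), $\frac1n\sum_ja_jv_j=\bar a\operatorname{avg}(a,v)$ and $|\operatorname{avg}(a,v)|\le1$.

For (ii), $\bar\rho_n$ is the average of the means over all $L$-subsets of the keys, so convexity gives $\eta_n\le\eta_L$. Now split $\rho$ at the level $t^2L$ and centre both parts given $q$. The lower part has second moment at most $t^2L$, so its centred empirical mean has $L^1$ norm at most $t$. The upper part contributes at most twice its mean, which is $P(\rho>t^2L)$. □

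### A.2 FROM A DECOMPOSITION TO A FEATURE MAP

*Proof of Theorem 1(a).* Fix $n\ge L$ and the tokens, and put $e(v)=\frac1n\sum_j(\hat\kappa-\rho)(q,k_j)v_j$. Applying Lemma 1(i) to both outputs gives

$$|\hat y-y|\le|e(v)|+|e(\mathbf 1)|+2|1-\bar\rho_n|.\tag{9}$$

Call $(\omega,q,k)$ *good* if $F_\omega(q)\le M$ and $F_\omega(q)G_\omega(k)\le ML$. Write $\frac1n\sum_jF_\omega(q)G_\omega(k_j)=Y'+Y''$, where $Y'$ collects the good terms. After inserting the values $v_j$, the two parts have absolute values at most $Y'$ and $Y''$. The draws are independent and $\mathbb E_\xi\hat\kappa=\tilde\rho$, so

$$\mathbb E_\xi|e(v)|\le\frac1n\sum_j|\tilde\rho-\rho|(q,k_j)+\Big(\frac{\mathbb E_\omega Y'^2}{m}\Big)^{1/2}+2\,\mathbb E_\omega Y''.$$

The right side does not involve $v$. Average it over the tokens. By equation 3, the first term and $\mathbb EY''$ are each at most $\varepsilon$.

Given $(\omega,q)$, $Y'$ is an average of $n$ i.i.d. terms. Their mean is at most $F\,\mathbf 1\{F\le M\}$ and their second moment is at most $MLF$. Since $\mathbb EF=1$,

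$$\mathbb EY'^2\le M+ML/n\le2M.$$

Jensen's inequality now gives $\mathbb E\sup_v\mathbb E_\xi|e(v)|\le(3+\sqrt2)\varepsilon$. By equation 9 and Lemma 1(ii), $\operatorname{err}(n)\le(8+2\sqrt2)\varepsilon\le11\varepsilon$. □

### A.3 FROM A FEATURE MAP TO A DECOMPOSITION

We prove Theorem 1(b) with three further bounds.

**Proposition 1.** *Under the hypotheses of Theorem 1(b), put $\delta=13r\varepsilon$. There is a $(4m/\varepsilon,L,\delta)$-decomposition with $\tilde\rho\le mL/\varepsilon$ and*

$$\mathbb E_{\tilde P}\log F\le\log(m+1),\qquad \mathbb E_{\tilde P}\log FG\le\log(m+1)+\log2L+\delta\log\frac m\varepsilon.\tag{10}$$

*If the map is deterministic, $\omega$ takes at most $m+1$ values.*

*Proof.* We suppress the dependence of the features on $\xi$. Put $\theta=\varepsilon/(mL)$ and $N=2^rL$. Then $N\theta\ge\varepsilon^{-2}$ and $r\ge3$.

*Clipping.* Let $u_s=\inf\{u\ge0:\nu(g_s>u)\le\theta\}$, so that

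$$\nu(g_s>u_s)\le\theta\le\nu(g_s\ge u_s).$$

Put $\gamma_s=\int\min(g_s,u_s)\,d\nu$, which is at least $\theta u_s$. Let $G_s=\min(g_s,u_s)/\gamma_s$ if $u_s>0$, and $G_s=1$ otherwise. Also let $G_0=1$. Every $G_s$ is a density bounded by $1/\theta$.

Let $\tilde Z(q)=\sum_{s\ge1}f_s(q)\gamma_s$. If $\tilde Z(q)>0$, put $p_0(q)=0$ and $p_s(q)=f_s(q)\gamma_s/\tilde Z(q)$. Otherwise put all the mass on $s=0$. Define

$$\rho_\xi(q,k)=\sum_{s=0}^mp_s(q)G_s(k),\qquad T_n=\frac1n\sum_{j\le n}\rho_\xi(q,k_j).$$

In both cases $\tilde Z\rho_\xi=\sum_{s\ge1}f_s\min(g_s,u_s)\le\hat\kappa$. Given $(\xi,q)$, the variable $\rho_\xi$ has mean one and is at most $1/\theta$. Hence

$$\mathbb ET_n=1,\qquad \mathbb E|1-T_N|\le(N\theta)^{-1/2}\le\varepsilon.$$

Let $\mathcal A$ be the event that $g_s(k_j)\le u_s$ for all $1\le s\le m$ and $j\le L$. Then $\Pr(\mathcal A^c)\le mL\theta=\varepsilon$. On $\mathcal A$, the weights $\rho_\xi$ and $\hat\kappa$ give the same output at length $L$. If $\tilde Z=0$, both give the plain mean.

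*Doubling.* Let $S_n=\sum_{j\le n}\hat\kappa(q,k_j)$. For $0\le i<r$ and $n=2^iL$, run both heads at length $2n$ on the values $v_j=\mathbf 1\{j\le n\}$, and put $\Gamma_i=2\hat y$. Then

$$\frac{S_n}{n}=\Gamma_i\,\frac{S_{2n}}{2n},$$

also when $S_{2n}=0$. Lemma 1(i) gives $|1-2y|\le|1-\bar\rho_n|+2|1-\bar\rho_{2n}|$. Therefore $\mathbb E|1-\Gamma_i|\le2\varepsilon+3\varepsilon=5\varepsilon$.

On $\mathcal A\cap\{\tilde Z>0\}$, the identities telescope:

$$T_L=\frac{S_L}{L\tilde Z}=\frac{S_N}{N\tilde Z}\prod_i\Gamma_i\ \ge\ T_N\prod_i\Gamma_i .$$

On $\{\tilde Z=0\}$ we have $T_L=1$. For nonnegative numbers, $(1-\prod a_i)_+\le\sum(1-a_i)_+$. It follows that $\mathbb E(1-T_L)_+\le(5r+2)\varepsilon$. Since $\mathbb ET_L=1$,

$$\mathbb E|1-T_L|\le(10r+4)\varepsilon.\tag{11}$$

*The decomposition.* Put $c_s=\int p_s\,d\mu$. Let $\omega=(\xi,s)$, where $s$ has probability $c_s$ given $\xi$. Set $F_\omega=p_s/c_s$ and $G_\omega=G_s$. Then $\tilde\rho=\mathbb E_\xi\rho_\xi\le1/\theta$.

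Test at length $L$ on $v_j=\operatorname{sign}(\tilde\rho-\rho)(q,k_j)$, which does not depend on the seed. By Lemma 1(i),

$$\|\tilde\rho-\rho\|_1=\mathbb E\,\frac1L\sum_j(\rho_\xi-\rho)(q,k_j)v_j\le\mathbb E|1-T_L|+2\Pr(\mathcal A^c)+\operatorname{err}(L)+\eta_L.\tag{12}$$

This is at most $(10r+8)\varepsilon\le\delta$.

*The tails.* Under $\tilde P$, the triple $(\xi,q,k)$ has density $\rho_\xi$ relative to the product law. A term larger than $2L$ forces $T_L>2$, so

$$\tilde P(\rho_\xi>2L)\le\mathbb E\big[T_L\mathbf 1\{T_L>2\}\big]\le2\,\mathbb E(T_L-1)_+\le(10r+4)\varepsilon.$$

Also $\tilde P\big(c_s<\varepsilon/(m+1)\big)\le\varepsilon$. We have $F\le1/c_s$ and $FG\le\rho_\xi/c_s$, so outside these two events $F\le4m/\varepsilon$ and $FG\le4mL/\varepsilon$. This proves equation 3.

Finally, $\sum_sc_s\log(1/c_s)\le\log(m+1)$. Moreover $\rho_\xi\le mL/\varepsilon$ always, and $\rho_\xi\le2L$ outside an event of $\tilde P$-probability at most $\delta$. These facts give equation 10. □

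### A.4 INDEPENDENT COORDINATES

*Proof of Theorem 2.* Since $h>0$, Hoeffding's inequality and Lemma 1(ii) with $t=e^{-hd/4}$ show that $\eta_L$ is exponentially small.

*Upper bound.* Fix an admissible $U$ and $\zeta>0$. The conditional laws of $X$ and $Y$ given $U$ decompose $P_1$ exactly. Take the $d$-fold product. Then $\log F$ and $\log FG$ are sums of i.i.d. integrable variables that are bounded above, with means given by equation 4. Put

$$\log M=d\big(\max\{I(X;U),\,I(X,Y;U)-h\}+\zeta\big).$$

By Chernoff's bound, equation 3 holds with exponentially small $\delta$. Theorem 1(a) with $\varepsilon=d^{-c}/11$ gives $\limsup\frac1d\log m^*\le R_1(h)$.

*Lower bound.* Apply Proposition 1 with $m=m^*$. By the upper bound, $r=O(d)$, so $\delta\to0$ and $\delta\log(m/\varepsilon)=o(d)$.

Choose a coordinate $i$ uniformly. Let $a$ and $b$ be the conditional laws of the $i$th coordinates of $q$ and $k$ given $\omega$, and let $\Lambda_d$ be the law of $(a,b)$. By conditional independence and equation 3, $\int a\otimes b\,d\Lambda_d\to P_1$. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. Equation 10 therefore gives

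$$\int\mathrm{KL}(a\|\mu_1)\,d\Lambda_d\le\frac{\log m}d+o(1),$$

$$\int\big[\mathrm{KL}(a\|\mu_1)+\mathrm{KL}(b\|\nu_1)\big]\,d\Lambda_d\le\frac{\log m}d+D_1+h+o(1).$$

The pairs $(a,b)$ lie in a compact product of simplices, on which these integrands are continuous. Pass to a subsequence along which $\frac1d\log m$ tends to its lower limit $R$ and $\Lambda_d$ converges weakly. Under the limit law, $U=(a,b)$ decomposes $P_1$ exactly. By equation 4, $I(X;U)\le R$ and $I(X,Y;U)\le R+h$. Hence $R\ge R_1(h)$.

*Deterministic maps.* It suffices to consider subsequences with $\log m=O(d)$. Since $\omega$ takes at most $m+1$ values,

$$\mathbb E_{\tilde P}\log FG=I(q,k;\omega)+\mathrm{KL}(\tilde P_{q,k}\|\mu\otimes\nu)\le\log(m+1)+dD_1+o(d).$$

Here we used that a change of $o(1)$ in total variation changes the entropy on $e^{O(d)}$ points by $o(d)$, and that $\log(\mu\otimes\nu)$ is $O(d)$ on its support. The preceding argument now applies with $h=0$. □

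### A.5 GAUSSIAN TOKENS

Write $q=\Sigma_q^{1/2}O_qx$ and $k=\Sigma_k^{1/2}O_kz$. Under $\mu\otimes\nu$, the vectors $x,z$ are standard Gaussian, and

$$\log\rho=\sum_i\big(\sigma_ix_iz_i-\tfrac12\sigma_i^2x_i^2\big).$$

Under $P$, each $z_i$ is $\sigma_ix_i$ plus independent standard noise. Below, $\ell=\log d$ and $\varepsilon=d^{-c}$. Constants $C$ depend only on $B$ and $c$, and may change between lines.

**The minimizer.** The objective in equation 5 diverges when any $h_i$ tends to $0$ or $\infty$, so a minimizer exists. Its first-order condition provides $\lambda\in[0,1]$ such that $\lambda(J-H)=(J-H)_+$ and, for every $i$,

$$\lambda=-\partial_iI=\frac{\sigma_i^2\beta_i}{\alpha_i(\beta_i-1)^2}=\frac{\sigma_i^2\beta_i}{(\beta_i-1)\big((1+\sigma_i^2)\beta_i-1\big)}.\tag{13}$$

Since $\alpha_i-1=\sigma_i^2\beta_i/(\beta_i-1)$, this implies

$$\lambda(\beta_i-1)=\frac{\alpha_i-1}{\alpha_i},\qquad \sqrt{\lambda\alpha_i\beta_i}=\frac{\alpha_i-1}{\sigma_i}=:w_i.\tag{14}$$

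As $\lambda\le1$, the first identity gives $1/(\beta_i-1)\le1+1/(\alpha_i-1)$. Hence $w_i\le2\sigma_i+1/w_i$, and so $w_i\le2B+1$.

The right side of equation 13 is positive and strictly decreasing in $\beta_i$. With $\varrho_i=\sigma_i/\sqrt{1+\sigma_i^2}$, it equals one at $\beta_i=1+\varrho_i$, where $\alpha_i=1/(1-\varrho_i)$. Thus $J\ge H_0$, with equality exactly when $\lambda=1$. Also $\lambda>0$ forces $J\ge H$, and $J>H$ forces $\lambda=1$. So $J=\max(H,H_0)$. Together with $\frac12\log\frac{1+\varrho_i}{1-\varrho_i}=\operatorname{arsinh}\sigma_i$, this proves the formulas after Theorem 3.

**The PRF decomposition.** For any $h$, the gauged inputs are $\tilde q_i=\sigma_ix_i/\sqrt{\beta_i-1}$ and $\tilde k_i=\sqrt{\beta_i-1}\,z_i$. Draw $(q,k)\sim P$, and then $\omega\sim\mathcal N(\tilde q+\tilde k,I_d)$. The joint density is

$$\rho(q,k)\,\mathcal N(\omega\mid\tilde q+\tilde k,I_d)=p_I(\omega)\,\frac{\phi^+_\omega(\tilde q)}{Z(q)}\,\phi^+_\omega(\tilde k).$$

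It factorizes given $\omega$, so this is an exact decomposition. Directly,

$$\operatorname{Var}(\omega_i\mid q,k)=1,\qquad \operatorname{Var}(\omega_i\mid q)=\beta_i,\qquad \operatorname{Var}\omega_i=\alpha_i\beta_i.$$

Hence $\pi=\psi_h$, $I(q;\omega)=I(h)$ and $I(q,k;\omega)=I(h)+J(h)$. The map of Theorem 1(a) is equation 2 divided by $Z(q)$, and this factor cancels in the output.

**Concentration.** For standard Gaussians $N_j$ and $|s|<\frac12$, one has $\log\mathbb Ee^{s(N_j^2-1)}\le s^2/(1-2|s|)$. For independent $N_j$ and real $a_j$, Chernoff's bound then gives

$$\Pr\Big(\sum_ja_j(N_j^2-1)>2\|a\|_2\sqrt t+2\|a\|_\infty t\Big)\le e^{-t}.\tag{15}$$

The information density of a Gaussian pair with correlation $\tau$ has the law of

$$-\tfrac12\log(1-\tau^2)+\tfrac\tau2(N_1^2-N_2^2),$$

as one sees by passing to the sum and difference of the standardized pair. Since $\tau^2\le-\log(1-\tau^2)$, an independent sum of such densities with total mean $I$ exceeds $I+2\sqrt{It}+t$ with probability at most $e^{-t}$.

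This applies to $\log F$, through the pairs $(x_i,\omega_i)$. It also applies to $\log(FG/\rho)$, through the pairs $(\tilde q_i+\tilde k_i,\omega_i)$.

Under $P$, $\log\rho$ is a Gaussian quadratic form with mean $D$. Its eigenvalues are bounded by $C$, and their squares sum to $\sum_i(\sigma_i^2/2+\sigma_i^4/4)\le CD$. By equation 15, it exceeds $D+C(\sqrt{Dt}+t)$ with probability at most $e^{-t}$. The hypothesis on $H$ and Lemma 1(ii) therefore give $\eta_L\le\varepsilon/11$.

*Proof of Theorem 3, upper bound.* Let $I,J,R$ be the values at the minimizer $h$. Note that $R\ge I\ge\frac12\sum_i\log(1+\sigma_i^2)\ge D/C$.

Use the PRF decomposition at $h'=(1-\zeta)h$, where $\zeta=\min(\frac12,\sqrt{\ell/R})$. Concavity of $1-e^{-u}$ and of $\log(1+u)$ gives

$$I(h')\le\frac I{1-\zeta}\le I+2\zeta R,\qquad J(h')=(1-\zeta)J.$$

By the concentration bounds, with probability at least $1-\varepsilon/11$,

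$$\log F\le I+2\zeta R+C(\sqrt{R\ell}+\ell),$$

$$\log FG\le I+2\zeta R+(1-\zeta)J+D+C(\sqrt{R\ell}+\sqrt{J\ell}+\ell).$$

Now $C\sqrt{J\ell}\le\zeta J+C^2\ell/\zeta$, while $\zeta R\le\sqrt{R\ell}$ and $\ell/\zeta\le2\ell+\sqrt{R\ell}$. Also $I\le R$ and $I+J+D\le R+\log L$. So we have an $(M,L,\varepsilon/11)$-decomposition with $\log M=R+C(\sqrt{R\ell}+\ell)$. Theorem 1(a) finishes the proof. □

The lower bounds use two lemmas.

**Lemma 2.** *For a decomposition with finite second moments, a square-integrable function $a(\omega)\in\mathbb R^d$, and any $\alpha_i>0$,*

$$\mathbb E_{\tilde P}\log F\ge\sum_i\Big(\tfrac12\log\alpha_i+\mathbb E_{\tilde P}\big[\alpha_ix_ia_i-\tfrac{\alpha_i}2a_i^2-\tfrac{\alpha_i-1}2x_i^2\big]\Big).$$

*The same holds for $G$ and $z$.*

*Proof.* The difference between the two sides is the mean relative entropy of the law of $x$ given $\omega$ with respect to $\mathcal N(a,\operatorname{diag}(1/\alpha_i))$. □

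**Lemma 3.** *Suppose two measures of mass at most one satisfy $\int\|(x,z)\|^4\le Cd^2$, and differ by at most $Cd^{-2}$ in total variation norm. If $|\Psi|\le C(d+\|(x,z)\|^2)$, then the two integrals of $\Psi$ differ by at most a constant.*

*Proof.* Apply Cauchy–Schwarz with respect to the absolute difference of the measures, which is dominated by their sum. The bound is $(Cd^{-2})^{1/2}(C'd^2)^{1/2}$. □

*Proof of Theorem 3, lower bound.* Let $m=m^*(L,\varepsilon)$. Taking $h_i=1$ in equation 5 shows that $R\le Cd$, so $\log m\le Cd$ by the upper bound. Also $\log L\le Cd$.

Proposition 1 gives a decomposition with $\delta\le Cd^{-2}$ and $\tilde\rho\le e^{Cd}$. Split at $\|(x,z)\|^2=C'd$, with $C'$ large enough that the Gaussian tail outweighs $e^{Cd}$. This shows that $\mathbb E_{\tilde P}\|(x,z)\|^4\le Cd^2$.

Take $\alpha_i,\beta_i,\lambda$ at the minimizer, and let $\bar x,\bar z$ be the conditional means given $\omega$. Apply Lemma 2 to $F$ with $(\bar x,\alpha)$ and to $G$ with $(\bar z,\beta)$. By equation 14,

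$$\tfrac{\alpha_i}2\bar x_i^2+\tfrac{\lambda\beta_i}2\bar z_i^2\ge w_i\bar x_i\bar z_i .$$

Conditional independence gives $\mathbb E\,\bar x_i\bar z_i=\mathbb E\,x_iz_i$. Therefore

$$\mathbb E_{\tilde P}[\log F+\lambda\log G]\ge I+\lambda J+\mathbb E_{\tilde P}\Psi,\qquad \Psi=\sum_i(\alpha_i-1)\Big(\frac{x_iz_i}{\sigma_i}-\frac{x_i^2}2-\frac{z_i^2}{2\alpha_i}\Big).\tag{16}$$

Under $P$, we have $\mathbb Ex_i^2=1$, $\mathbb Ex_iz_i=\sigma_i$ and $\mathbb Ez_i^2=1+\sigma_i^2$. Hence

$$\mathbb E_P\Psi=\sum_i\frac{\alpha_i-1}{2\alpha_i}(\alpha_i-1-\sigma_i^2)=\sum_i\frac{\lambda(\beta_i-1)}2\cdot\frac{\sigma_i^2}{\beta_i-1}=\lambda D.$$

The coefficients of $\Psi$ are bounded because $w_i\le2B+1$. Lemma 3 thus gives $\mathbb E_{\tilde P}\Psi\ge\lambda D-C$.

The left side of equation 16 equals $(1-\lambda)\mathbb E\log F+\lambda\,\mathbb E\log FG$. By equation 10, it is at most $\log m+\lambda\log L+C$. Combining the two bounds,

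$$\log m\ge I+\lambda(J-H)-C=R(H)-C.\qquad\square$$

### A.6 THE BALANCED GAUGE

*Proof of Theorem 4.* Put $\beta_i=1+\sigma_i$, so that $\alpha_i=1+\sigma_i+\sigma_i^2$. The corresponding $A_h$ is balanced. Both $A^\top A$ and $A_h^\top A_h$ solve $X\Sigma_qX=\Sigma_k$, whose positive definite solution is unique. So $A$ is an orthogonal matrix times $A_h$, and we absorb that matrix into the $\omega_s$.

Each $g_s$ is then the exponential of a linear function of $z$ minus $\frac12\sum_i\sigma_iz_i^2$, and is integrable. Build the decomposition of Appendix A.3 without clipping. Its query marginal is $\mu$, and $\mathbb E_{\tilde P}\log F\le\log m$. Given $\omega$, the key $z$ is independent of $x$ and has law $\mathcal N(\bar z,\operatorname{diag}(1/\beta_i))$.

At every length $n$, the argument for equation 12 gives

$$\|\tilde\rho-\rho\|_1\le\mathbb E|1-T_n|+\operatorname{err}(n)+\eta_n.$$

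The first and last terms tend to zero by the $L^1$ law of large numbers and dominated convergence. Hence $\|\tilde\rho-\rho\|_1\le d^{-2}$.

Choose $K=Cd$ with $P(\|z\|^2>K)\le d^{-2}$, and let $\mathcal B=\{\|\bar z\|^2\le K\}$. Given $\omega$, symmetry implies that $\|z\|\ge\|\bar z\|$ with probability at least $\frac12$. So $\tilde P(\mathcal B^c)\le4d^{-2}$.

Apply Lemma 2 with $a_i=\beta_i\bar z_i\mathbf 1_{\mathcal B}/\alpha_i$. Using the conditional mean and variance of $z$, we obtain

$$\log m\ge\sum_i\Big(\tfrac12\log\alpha_i-\tfrac{\alpha_i-1}2\Big)+\mathbb E_{\tilde P}[\Xi\,\mathbf 1_{\mathcal B}],\qquad \Xi=\sum_i\Big(\beta_ix_iz_i-\frac{\beta_i^2}{2\alpha_i}\Big(z_i^2-\frac1{\beta_i}\Big)\Big).$$

Since $\beta_i(1+\sigma_i^2)-1=\sigma_i\alpha_i$,

$$\mathbb E_P\Xi=\tfrac12\sum_i\beta_i\sigma_i=\tfrac12\sum_i(\alpha_i-1).$$

The $(x,z)$-marginal of $\tilde P$ restricted to $\mathcal B$ has fourth moment at most $Cd^2$, and is within $5d^{-2}$ of $P$. By Lemma 3, $\mathbb E_{\tilde P}[\Xi\,\mathbf 1_{\mathcal B}]\ge\mathbb E_P\Xi-C$. Therefore $\log m\ge\frac12\sum_i\log\alpha_i-C$. □
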